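\documentclass{amsart}

\usepackage{amsthm,amsmath,amssymb,mathtools,enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\prob}{\mathrm{Pr}}
\newcommand{\smax}{\bar{\sigma}}
\newcommand{\estlow}{\hat{\theta}_*}
\newcommand{\estupp}{\hat{\theta}^*}
\newcommand{\lpr}{\underline{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Lower envelope estimators are minimax up to a constant]{Lower envelope estimators are minimax up to a constant under Gaussian noise, with applications to the estimation of lower previsions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

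\begin{abstract}
Troffaes bounded the error of the lower envelope of a family of estimators by means of Talagrand's functional. We prove a converse that applies to all estimators. For every Gaussian error process with bounded variances on a countable set, the minimax error for the infimum of an arbitrary bounded function equals his bound, up to universal constants. When the functional is large compared with the standard deviations, reducing the bias below a fixed fraction of the bound makes the variance exponentially large. We also obtain sharp bounds for confidence intervals, and a local version. For bounded sample means, we show that the lower envelope is minimax up to a constant, in the worst case over the distribution and over a known additive penalty. For importance sampling from a fixed density, we determine the asymptotic minimax error for a lower prevision, over uniformly bounded gambles, up to a universal constant. This last result assumes that the weights satisfy a central limit theorem, and that every finite set of parameters is the set of minimisers for some gamble. We verify both conditions for the imprecise Dirichlet model with a suitable sampling density.
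\end{abstract}

\maketitle

\section{Introduction}

A lower prevision is the infimum of a family of expectations. The usual way to simulate it is to estimate every expectation in the family, for instance by importance sampling \cite{oneill}, and to report the smallest estimate. This \emph{lower envelope estimator} is biased downwards, as is also well known in stochastic programming \cite{mak}.

Troffaes \cite{troffaes} studied it as an estimator for the minimum $\theta_*$ of an unknown function $\theta$ on a set $\T$. He showed that a Glivenko-Cantelli condition is sufficient for consistency; see \cite{decadt} for further results of this kind. For means of $n$ samples with sub-Gaussian errors, he bounded the expected error by a constant times
\begin{equation}\label{eq:bound}
  \frac{\sigma+\gamma_2(\T,d)}{\sqrt{n}}.
\end{equation}
Here $\sigma$ is the smallest standard deviation of the error process, $d$ is its canonical metric, and $\gamma_2$ is Talagrand's functional \cite{talagrand}. He also used an upper estimator, based on a second sample, to construct confidence intervals.

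These results describe particular estimators. They leave open whether a large value of \eqref{eq:bound} is a defect of the lower envelope, or a feature of the problem. One might hope to remove most of the bias by the bootstrap, by cross validation \cite{hasselt}, or by some method that exploits the covariance of the errors. The expression \eqref{eq:bound} is the minimax error for estimating all of $\theta$ in the supremum norm \cite{depersin}, but we want only one number, and that can be much easier. For example, the length of the mean of a standard Gaussian vector in $\reals^m$ can be estimated with error of order $m^{1/4}$, although the plug-in estimator has bias of order $m^{1/2}$.

Several lower bounds are known. Exactly unbiased estimation fails already for two normal means \cite{blumenthal,hirano}. Minimax bounds are available for particular norms \cite{lepski,cailow}, for the minimum of independent Gaussian means \cite{carpentier}, and for the optimal value of linear stochastic programs over $\ell_p$ balls \cite{yang}. Confidence bounds for convex stochastic programs are studied in \cite{guigues}. Closest to our question is the work on the hardest functional of a given smoothness \cite{nemirovski,koltchinskii}, which gives upper bounds in Banach spaces and matching lower bounds in Euclidean space. Those lower bounds use packings at a single scale. For a general covariance, one scale does not determine $\gamma_2$. For instance, on the ellipsoid with semi-axes $j^{-1/2}$, $j\le m$, the functional has order $\sqrt{\log m}$, whereas Sudakov's packing bound stays bounded. As far as we know, no lower bound matching \eqref{eq:bound} has been available for a general covariance.

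The main contribution of this paper is such a bound (Theorem~\ref{thm:gauss}). For every Gaussian error process with bounded variances, and with $\theta$ ranging over all bounded functions, no estimator improves on \eqref{eq:bound} by more than a universal constant. There is no logarithmic loss, and no assumption on the geometry of $\T$. When $\gamma_2$ dominates the standard deviations, we further show that bias correction beyond a constant factor costs an exponential amount of variance (Theorem~\ref{thm:bias}). For finite $\T$, a simple version of Troffaes' interval has optimal width up to a constant, and we give a local form of this statement (Theorem~\ref{thm:local}).

Our second contribution concerns two settings that are not Gaussian. For bounded sample means, in the worst case over the distribution and a known additive penalty, the lower envelope is minimax up to a constant at every sample size (Theorem~\ref{thm:means}). So the uniform Glivenko-Cantelli property is necessary for any estimator to be consistent uniformly over these problems. For importance sampling from a fixed density, under two conditions on the credal set, we determine the asymptotic minimax error for the lower prevision up to a constant, and show that the self-normalised lower envelope attains it (Theorem~\ref{thm:is}). We do not treat methods that adapt the sampling density to the observed values of the gamble.

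All lower bounds come from one construction. We start from a product prior, and reweight it so that the minimiser falls in a subset of $\T$ with a much smaller Talagrand functional. The subset is chosen at random, at all scales simultaneously, so that the data cannot detect the reweighting. Several ingredients are borrowed. Comparing two priors is Le Cam's method \cite[Chapter~2]{tsybakov}. That a sparse random subset can imitate a full mixture is Wyner's soft covering principle \cite{wyner}; layered versions appear in \cite{cuff}, and hard subsets are used for statistical lower bounds in \cite{addario,nilesweed}. Our second moment calculation is the one used for percolation on trees \cite{lyons}. The new step is to run the percolation on Talagrand's partitions, with survival probabilities tied to the law of the minimiser, and to control it by hypercontractivity.

Section~\ref{sec:min} contains the construction and its consequences for estimating a minimum. Section~\ref{sec:is} treats importance sampling and lists some open questions. Section~\ref{sec:conclusion} concludes.

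\section{Estimation of a Minimum}\label{sec:min}

\subsection{Estimators and Confidence Intervals}

In this section, $\T$ is countable, $\theta$ is a bounded function on $\T$, and $\theta_*\coloneqq\inf_t\theta(t)$. Estimators and confidence intervals are arbitrary measurable functions of the data, and may be randomised. The \emph{worst case error} of an estimator $\tilde\theta$ is the supremum of $E|\tilde\theta-\theta_*|$ over the unknown parameter. The \emph{worst case width} of an interval is the supremum of its expected length. The letters $c$ and $C$ denote positive universal constants, which may change between occurrences.

We use Le Cam's method in the following form.

\begin{lemma}\label{lem:lecam}
Let $\Theta$ be a set of parameter values, and let $y_1<y_0$. Consider two priors $\prob_0$ and $\prob_1$, under which the laws of the data are within total variation distance $1/10$. Assume that
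\begin{align*}
 \prob_0(\text{the parameter is in $\Theta$, and }\theta_*\ge y_0)&\ge 9/10,\\
 \prob_1(\text{the parameter is in $\Theta$, and }\theta_*\le y_1)&\ge 9/10.
\end{align*}
Then every interval with coverage at least $9/10$ on $\Theta$ has worst case width at least $(y_0-y_1)/2$ on $\Theta$. Every estimator has worst case error at least $(y_0-y_1)/40$ on $\Theta$.
\end{lemma}
\begin{proof}
With $\prob_0$-probability at least $8/10$, the parameter is in $\Theta$ and the upper end of the interval is at least $y_0$. The lower end is at most $y_1$ with $\prob_1$-probability at least $8/10$, and hence with $\prob_0$-probability at least $7/10$. Both events occur with $\prob_0$-probability at least $1/2$, which proves the first claim. If $\tilde\theta$ has worst case error $R$, then $\tilde\theta\pm10R$ has coverage at least $9/10$, by Markov's inequality. This proves the second claim.
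\end{proof}

Let $d$ be a pseudo-metric on a set $F$. An increasing sequence of partitions $\mathcal{A}_k$ of $F$ is \emph{admissible} if $|\mathcal{A}_0|=1$ and $|\mathcal{A}_k|\le2^{2^k}$. Writing $A_k(t)$ for the cell of $\mathcal{A}_k$ that contains $t$, Talagrand's functional is
\[
 \gamma_2(F,d)\coloneqq\inf_{(\mathcal{A}_k)\text{ admissible}}\ \sup_{t\in F}\sum_{k\ge0}2^{k/2}\diam(A_k(t)).
\]

Throughout, $g$ is a standard Gaussian vector in $\reals^m$, and $|\cdot|$ is the Euclidean norm. We call $\xi$ a \emph{standard vector} if its coordinates are either independent standard Gaussians or independent fair signs. Two standard vectors $\xi$, $\xi'$ of the same type are \emph{$r$-correlated} if the pairs $(\xi_j,\xi'_j)$ are independent, have correlation $r$, and are jointly Gaussian in the Gaussian case.

We need three known facts. In these, $(a_t)_{t\in F}$ is a finite family in $\reals^m$, and $d(s,t)=|a_s-a_t|$.
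\begin{enumerate}[label=(F\arabic*)]
\item\label{f:mm} Generic chaining and the majorizing measure theorem \cite[Chapter~2]{talagrand} give
\[
 E\max_{t\in F}\ip{a_t}{\xi}\le C\gamma_2(F,d),\qquad \gamma_2(F,d)\le CE\max_{t\in F}\ip{a_t}{g}.
\]
For centred Gaussian processes, both bounds also hold on countable sets.
\item\label{f:var} An $L$-Lipschitz function of $g$ has variance at most $L^2$. For either type of standard vector, $\var(\max_t\ip{a_t}{\xi})\le2\max_t|a_t|^2$. These follow from the Gaussian Poincar\'e and Efron-Stein inequalities \cite[Chapter~3]{blm}.
\item\label{f:hyper} Let $\xi$ and $\xi'$ be $r$-correlated, with $0\le r\le1$. Hypercontractivity gives, for every Borel set $B$,
\[
 \prob(\xi\in B,\ \xi'\in B)\le\prob(\xi\in B)^{2/(1+r)}.
\]
For bounded $h$, the Fourier or Hermite expansion shows that $\cov(h(\xi),h(\xi'))$ is non-negative and non-decreasing in $r$. See \cite[Chapters~2, 9 and~11]{odonnell}.
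\end{enumerate}

\subsection{Thinning}

The next lemma is the main step. It replaces a set by a subset with a much smaller Talagrand functional, through a change of measure that is almost invisible after adding noise.

\begin{lemma}\label{lem:thin}
Let $(F,d)$ be a finite pseudo-metric space, let $0<r\le1/10$, and let $u\ge4$. Let $\xi$ and $\xi'$ be $r$-correlated standard vectors. For a measurable map from $\reals^m$ to $F$, denote its values at $\xi$ and $\xi'$ by $\tau$ and $\tau'$. Let $V\ge0$ be an integrable function of $\xi$. Then there is a function $M\colon F\to[0,\infty)$ with
\begin{equation}\label{eq:thin1}
 E M(\tau)=1,\qquad \cov(M(\tau),M(\tau'))\le8e^{-u},\qquad E(M(\tau)V)\le6EV,
\end{equation}
whose support $A$ satisfies
\begin{equation}\label{eq:thin2}
 \gamma_2(A,d)\le5\sqrt{r}\,\gamma_2(F,d)+11\sqrt{u}\,\diam(F).
\end{equation}
\end{lemma}
\begin{proof}
Let $\nu$ be the law of $\tau$, and let $k_0$ be the smallest integer with $2r2^{k_0}\ge u$. Since $F$ is finite, $\gamma_2(F,d)$ is attained by an admissible sequence in which $\mathcal{A}_{k_1}$ consists of singletons, for some $k_1\ge k_0$. Arrange the cells of $\mathcal{A}_{k_0},\dots,\mathcal{A}_{k_1}$ in a tree, below an additional root. Cells at different levels count as different nodes. Write $B^-$ for the parent of $B$. Put $p(\text{root})\coloneqq1$, and
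\begin{equation}\label{eq:p}
 p(B)\coloneqq\min\bigl\{p(B^-),\ e^{4r2^k}\nu(B)\bigr\}\qquad\text{for }B\in\mathcal{A}_k.
\end{equation}
Keep the root. Keep each child $B$ of a kept node with probability $p(B)/p(B^-)$, independently. Then $B$ is kept with probability $p(B)$. We write $\mathbf{E}$ for expectation over these choices, which are independent of $(\xi,\xi')$.

Let $A$ be the set of kept leaves. Put $M_0(t)\coloneqq1/p(\{t\})$ for $t\in A$, and $M_0(t)\coloneqq0$ otherwise. Let $s$ and $t$ have positive $\nu$-measure, and let $s\wedge t$ be the last node that contains both. Then $\mathbf{E}M_0(t)=1$ and $\mathbf{E}(M_0(s)M_0(t))=1/p(s\wedge t)$. Summing along the path from the root to $s\wedge t$,
\begin{align*}
 \mathbf{E}\bigl((M_0(s)-1)(M_0(t)-1)\bigr)
 &=\sum_{k=k_0}^{k_1}\ \sum_{B\in\mathcal{A}_k\colon s,t\in B}\Bigl(\frac1{p(B)}-\frac1{p(B^-)}\Bigr)\\
 &\le\sum_{k=k_0}^{k_1}\ \sum_{B\in\mathcal{A}_k\colon s,t\in B}\frac{e^{-4r2^k}}{\nu(B)}.
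\end{align*}
Indeed, a term vanishes unless the minimum in \eqref{eq:p} is attained by its second entry.

For a given outcome of the choices, define $\bar M\coloneqq EM_0(\tau)$ and
\[
 S\coloneqq E\bigl((M_0(\tau)-1)(M_0(\tau')-1)\bigr)=(\bar M-1)^2+\cov(M_0(\tau),M_0(\tau')).
\]
By \ref{f:hyper}, both terms on the right are non-negative, and $\prob(\tau,\tau'\in B)\le\nu(B)^{2-2r}$. H\"older's inequality gives $\sum_{B\in\mathcal{A}_k}\nu(B)^{1-2r}\le|\mathcal{A}_k|^{2r}\le e^{2r2^k}$. Consequently,
\begin{equation}\label{eq:S}
 \mathbf{E}S\le\sum_{k\ge k_0}e^{-4r2^k}\sum_{B\in\mathcal{A}_k}\nu(B)^{1-2r}
 \le\sum_{k\ge k_0}e^{-2r2^k}\le2e^{-u}.
\end{equation}

Let $N_k$ be the number of kept cells of $\mathcal{A}_k$. By \eqref{eq:p}, $\mathbf{E}N_k\le e^{4r2^k}$. Also, $\mathbf{E}E(M_0(\tau)V)=EV$. By Markov's inequality, the three statements
\[
 S\le4e^{-u},\qquad E(M_0(\tau)V)\le4EV,\qquad N_k\le e^{6r2^k}\text{ for }k_0\le k\le k_1
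\]
fail with probability at most $1/2$, $1/4$ and $2e^{-u}$, respectively. These numbers add up to less than one, so we can fix an outcome for which all three hold. Then $\bar M\ge1-2e^{-2}>0.72$, and $M\coloneqq M_0/\bar M$ satisfies \eqref{eq:thin1}.

It remains to prove \eqref{eq:thin2}. For every $k\ge k_0$, the set $A$ meets at most $e^{6r2^k}$ cells of $\mathcal{A}_k$. Let $\ell\ge0$ be the largest integer with $6r2^\ell\le\log2$. Then $2^{-\ell}\le18r$ and $2\le2^{k_0-\ell}\le18u$. At level $j$, partition $A$ trivially if $j<k_0-\ell$, and by the cells of $\mathcal{A}_{j+\ell}$ otherwise. This sequence is admissible, because $e^{6r2^{j+\ell}}\le2^{2^j}$. Therefore
\[
 \gamma_2(A,d)\le\diam(F)\sum_{0\le j<k_0-\ell}2^{j/2}+2^{-\ell/2}\gamma_2(F,d),
\]
which gives \eqref{eq:thin2}.
\end{proof}

We apply the lemma to the maximiser of a linear process. From now on, $\prob_0$ is the prior under which $\xi$ is a standard vector.

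\begin{definition}
Data $Y$, generated from $\xi$ by a Markov kernel, are \emph{$r$-weak} if, under $\prob_0$, two conditionally independent draws from the posterior of $\xi$ given $Y$ are $r'$-correlated for some $r'\in[0,r]$.
\end{definition}

\begin{lemma}\label{lem:priors}
There are universal constants $0<r_0\le10^{-6}$, $c_0>0$ and $C_0\ge2000$ with the following property. Let $(a_t)_{t\in F}$ be a finite family with $|a_t|\le\smax$, where $\smax>0$. Put $W_t\coloneqq\ip{a_t}{\xi}$ and $\lambda\coloneqq E_0\max_FW$. Assume that
\[
 \lambda\ge C_0\smax\qquad\text{and}\qquad E\max_{t\in F}\ip{a_t}{g}\le30\lambda.
\]
Let $H$ be an event determined by $\xi$, with $\prob_0(H)\le10^{-3}$. Then there are a non-empty set $A\subseteq F$, and a prior $\prob_1$ with bounded density relative to $\prob_0$, such that:
\begin{enumerate}[label=(\roman*)]
\item $E_0\max_AW\le\lambda/4$, and $\prob_0(\max_AW>\lambda/3\text{ or }H)\le1/20$;
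\item $E_1\max_AW\ge2\lambda/3$, and $\prob_1(\max_AW<2\lambda/3\text{ or }H)\le1/20$;
\item for all $r_0$-weak data $Y$, the likelihood ratio between the laws of $Y$ under $\prob_1$ and $\prob_0$ has $\prob_0$-variance at most $8\exp(-c_0\lambda^2/\smax^2)$, and these laws are within total variation distance $1/20$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau$ maximise $W$ over $F$, with ties broken in a fixed order. Apply Lemma~\ref{lem:thin} with $d(s,t)=|a_s-a_t|$ and
\[
 r=r_0,\qquad u=c_0\lambda^2/\smax^2,\qquad V=1_H+\tfrac{3}{\lambda}\bigl|\max\nolimits_FW-\lambda\bigr|.
\]
Let $\prob_1$ have density $M(\tau)$. By \ref{f:mm} and \eqref{eq:thin2},
\[
 E_0\max\nolimits_AW\le C\gamma_2(A,d)\le C(\sqrt{r_0}+\sqrt{c_0})\lambda.
\]
Choose $r_0$ and $c_0$ so that this is at most $\lambda/4$. Then choose $C_0\ge2000$ so that $u\ge10$. By \ref{f:var} and Chebyshev's inequality, $\prob_0(\max_AW>\lambda/3)\le288/C_0^2$. This proves (i).

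Under $\prob_1$ we have $\tau\in A$, so that $\max_AW=\max_FW$. Moreover, by \ref{f:var},
\[
 E_1V\le6E_0V\le6\bigl(10^{-3}+3\sqrt2/C_0\bigr)<1/20.
\]
This proves (ii).

The likelihood ratio in (iii) is $E_0(M(\tau)\mid Y)$. Its variance is the covariance of the values of $M(\tau)$ at two posterior draws. By \ref{f:hyper} and \eqref{eq:thin1}, this is at most $8e^{-u}$. The total variation distance is then at most $\frac12\sqrt{8e^{-10}}<1/20$.
\end{proof}

Unless we specify $H$, we take it to be empty.

\subsection{Gaussian Case}

Let $Z$ be a centred Gaussian process on $\T$ with known covariance. Let $\sigma$ and $\smax$ be the infimum and supremum of its standard deviations, and assume that $0<\smax<\infty$. We observe $n$ independent copies of $\theta+Z$, where $\theta$ is an arbitrary bounded function. The lower envelope estimator $\estlow$ is the infimum of their mean. Put
\[
 \Gamma\coloneqq E\sup_{t\in\T}|Z(t)|,\qquad d(s,t)^2\coloneqq E(Z(s)-Z(t))^2.
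\]
For any $t_0$ we have $\sup|Z|\le|Z(t_0)|+\sup Z+\sup(-Z)$, and so
\begin{equation}\label{eq:abs}
 \Gamma\le\sigma+2E\sup_{t\in\T}Z(t).
\end{equation}
Hence, by \ref{f:mm}, $\Gamma$ and $\sigma+\gamma_2(\T,d)$ agree up to universal constants. We allow $\Gamma=\infty$. Here is our main result.

\begin{theorem}\label{thm:gauss}
For every such process $Z$ and every $n\ge1$,
\begin{equation}\label{eq:main}
 c\,\frac{\Gamma}{\sqrt n}\le\inf_{\tilde\theta}\sup_\theta E|\tilde\theta-\theta_*|
 \le\sup_\theta E|\estlow-\theta_*|\le\frac{\Gamma}{\sqrt n}.
\end{equation}
For $0<\alpha\le1/10$, every interval that covers $\theta_*$ with probability at least $1-\alpha$ for all bounded $\theta$ has worst case width at least
\begin{equation}\label{eq:width}
 c\,\frac{\Gamma+\smax\sqrt{\log(1/\alpha)}}{\sqrt n}.
\end{equation}
\end{theorem}
\begin{proof}
The mean of the observations has the law of $\theta+Z/\sqrt n$. The residuals are independent of it, and their law does not depend on $\theta$. By scaling, we may therefore take $n=1$. The upper bound follows from $|\estlow-\theta_*|\le\sup|Z|$.

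First we obtain the term involving $\smax$. Choose $t_0$ such that $Z(t_0)$ has standard deviation $s\ge\smax/2$. Let $z\coloneqq\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. Consider
\[
 \theta_0(t)\coloneqq z\smax1_{t\ne t_0},\qquad \theta_1(t)\coloneqq\theta_0(t)-\frac{z}{s}\cov(Z(t),Z(t_0)).
\]
Their infima are $0$ and $-zs$. Testing between them is equivalent to testing $N(0,1)$ against $N(-z,1)$. By the Neyman-Pearson lemma, an event of probability at least $1-\alpha$ under $\theta_1$ has probability at least $1/2$ under $\theta_0$. So, under $\theta_0$, the interval contains both infima with probability at least $1/2-\alpha$. Its expected length is at least $c\smax\sqrt{\log(1/\alpha)}$.

This proves \eqref{eq:width} if $\Gamma<3C_0\smax$. Otherwise, by \eqref{eq:abs}, there is a finite set $F$ with $\lambda\coloneqq E\max_FZ\ge\Gamma/3$. If $\Gamma=\infty$, take $\lambda$ arbitrarily large instead. Let $g_1,\dots,g_m$ be an orthonormal basis for the span of the variables $Z(t)$, $t\in F$. For all $t\in\T$, write
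\[
 Z(t)=\ip{a_t}{g}+Z^\perp(t),
\]
where $|a_t|\le\smax$, and $Z^\perp$ is independent of $g$ and vanishes on $F$. Let $\xi$ be a standard Gaussian vector independent of $Z$. Put $W_t\coloneqq\ip{a_t}{\xi}$ and $\rho\coloneqq\sqrt{r_0/2}$. For a fixed bounded function $\beta$, consider the random parameter
\begin{equation}\label{eq:prior}
 t\mapsto\beta(t)-\rho W_t.
\end{equation}
The data are then equivalent to $(g-\rho\xi,Z^\perp)$. Two posterior draws of $\xi$ have correlation $\rho^2/(1+\rho^2)$, so the data are $r_0$-weak. For later use, note that this remains true with two observations, for which the correlation is $2\rho^2/(1+2\rho^2)$.

Take $A$ and $\prob_1$ from Lemma~\ref{lem:priors}, and let $\beta\coloneqq K1_{\T\setminus A}$. For the parameter \eqref{eq:prior},
\begin{equation}\label{eq:minA}
 \theta_*\le-\rho\max\nolimits_AW,\qquad\text{with equality if }2\rho\smax|\xi|\le K.
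\end{equation}
For large $K$, Lemma~\ref{lem:lecam} therefore applies with $y_0=-\rho\lambda/3$ and $y_1=-2\rho\lambda/3$. The worst case width is at least $\rho\lambda/6$, which completes the proof of \eqref{eq:width}. The lower bound in \eqref{eq:main} follows from the case $\alpha=1/10$, by Markov's inequality as in Lemma~\ref{lem:lecam}.
\end{proof}

In particular, if $\gamma_2(\T,d)=\infty$, then every estimator has infinite worst case error, whatever the sample size.

The two priors in the proof share the same $\beta$, so it does not help to know this function. This gives a statement about functionals on an arbitrary separable Banach space, in the setting of \cite{koltchinskii}.

\begin{corollary}
Let $Z$ be a centred Gaussian vector in a separable Banach space. There is a concave $1$-Lipschitz function $h$ on this space such that every estimator of $h(x)$ from the observation $x+Z$ has worst case error at least $cE\|Z\|$.
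\end{corollary}
\begin{proof}
We may assume that $Z\ne0$. Let $\T$ be a countable norming subset of the dual unit ball, so that $\Gamma=E\|Z\|$. In each of the two cases of the previous proof, all parameters have the form $t\mapsto\beta(t)+t(x)$, with $\beta$ fixed. Indeed, $x$ is a multiple of $E(t_0(Z)Z)$ in the first case, and $x=-\rho\sum_j\xi_jE(g_jZ)$ in the second. Take $h(x)\coloneqq\inf_t(\beta(t)+t(x))$.
\end{proof}

\subsection{Bias Correction}

When $\Gamma$ is much larger than $\smax$, the worst case error of $\estlow$ is mostly bias, because its standard deviation is at most $\smax/\sqrt n$. One might accept some extra variance in order to remove that bias. The price turns out to be exponential.

\begin{theorem}\label{thm:bias}
There are universal constants $c$ and $C$ such that, if $C\smax\le\Gamma<\infty$, then every estimator with $\sup_\theta|E\tilde\theta-\theta_*|\le c\Gamma/\sqrt n$ satisfies
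\[
 \sup_\theta\var(\tilde\theta)\ge\frac{\Gamma^2}{n}\exp\Bigl(c\,\frac{\Gamma^2}{\smax^2}\Bigr).
\]
\end{theorem}
\begin{proof}
Again take $n=1$, and assume that $v\coloneqq\sup_\theta\var(\tilde\theta)$ is finite. Use the two priors from the proof of Theorem~\ref{thm:gauss}. We have $|\theta_*|\le\rho\smax|\xi|$. So, by \eqref{eq:minA}, Lemma~\ref{lem:priors} and dominated convergence, for large $K$,
\[
 E_0\theta_*\ge-\rho\lambda/3,\qquad E_1\theta_*\le-2\rho\lambda/3.
\]
If $c\le\rho/27$, then the bias is at most $\rho\lambda/9$, and hence $E_0\tilde\theta-E_1\tilde\theta\ge\rho\lambda/9$. By the Cauchy-Schwarz inequality and Lemma~\ref{lem:priors}(iii),
\[
 \var_0(\tilde\theta)\ge\tfrac1{648}\rho^2\lambda^2\exp(c_0\lambda^2/\smax^2).
\]
On the other hand, $\theta_*$ is a $\rho\smax$-Lipschitz function of $\xi$. By the law of total variance and \ref{f:var},
\[
 \var_0(\tilde\theta)\le v+(\rho\smax+\rho\lambda/9)^2\le v+\rho^2\lambda^2.
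\]
Since $\lambda\ge\Gamma/3$, the claim follows when $c$ is small enough and $C$ is large enough.
\end{proof}

\subsection{Confidence Interval and Local Bounds}

In this subsection, $\T$ is finite, and we observe two independent copies $\theta+Z$ and $\theta+Z'$. If each copy is a mean of $n$ samples, replace $Z$ by $Z/\sqrt n$. Let $\tau$ and $\tau'$ be their minimisers, with ties broken in a fixed order. The lower and upper estimators of \cite{troffaes} are
\[
 \estlow\coloneqq\theta(\tau)+Z(\tau),\qquad\estupp\coloneqq\theta(\tau')+Z(\tau').
\]

Points far above the minimum should matter less than points close to it. To express this, put
\[
 e(t)\coloneqq\theta(t)-\theta_*,\qquad \lambda(s)\coloneqq E\max_{t\colon e(t)\le s}Z(t),\qquad
 \varepsilon\coloneqq\sup\{s\ge0\colon\lambda(s)\ge s/8\}.
\]
Such fixed points are standard in the analysis of empirical minimisation. Since $\lambda(\cdot)$ is bounded and non-decreasing, $\lambda(s)\le s/8$ for all $s\ge\varepsilon$, with equality at $s=\varepsilon$.

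\begin{theorem}\label{thm:local}
Fix $\theta$, and let $z\coloneqq\Phi^{-1}(1-\alpha/2)$.
\begin{enumerate}[label=(\roman*)]
\item The interval $[\estlow-z\smax,\estupp+z\smax]$ covers $\theta_*$ with probability at least $1-\alpha$. Both $E(\estupp-\estlow)$ and $E|\estlow-\theta_*|$ are at most $\min\{\Gamma,C(\varepsilon+\smax)\}$.
\item Assume that $\varepsilon\ge8C_0\smax$, and let
\[
 \Theta\coloneqq\{\theta'\colon|\theta'(t)-\theta(t)|\le2\varepsilon+e(t)/2\text{ for all }t\in\T\}.
\]
On $\Theta$, every estimator has worst case error at least $c\varepsilon$, and every interval with coverage at least $9/10$ has worst case width at least $c\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $t^*$ minimise $\theta$. Then $\estlow\le\theta_*+Z(t^*)$ and $\estupp\ge\theta_*+Z(\tau')$. As $\tau'$ is independent of $Z$, the coverage follows. Also, $E(\estupp-\estlow)=-EZ(\tau)\le\Gamma$, and $E|\estlow-\theta_*|\le\Gamma$ as before.

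Define the convex functional $U(Z)\coloneqq\max_t(|Z(t)|-e(t)/2)$, which is non-negative. Fix $s>0$ with $s\ge\varepsilon$, and put
\[
 D_j\coloneqq\max_{t\colon e(t)\le2^js}Z(t)-\lambda(2^js).
\]
For each $t$, consider the smallest $j\ge0$ with $e(t)\le2^js$. Using $\lambda(2^js)\le2^js/8$, we find
\[
 \max_t\bigl(Z(t)-e(t)/2\bigr)\le s/4+\sum_{j\ge0}(D_j-2^js/8)_+.
\]
Now use $(x-y)_+\le x^2/(4y)$ for $y>0$, together with \ref{f:var}, and treat $-Z$ in the same way. This gives
\begin{equation}\label{eq:U}
 EU(Z)\le s/4+16\smax^2/s.
\end{equation}
With $U=U(Z)$, we have $e(\tau)/2-U\le e(\tau)+Z(\tau)\le Z(t^*)\le U$. Therefore $|\estlow-\theta_*|\le U$, $e(\tau)\le4U$, and $-Z(\tau)\le3U$. Taking $s=\varepsilon+\smax$ in \eqref{eq:U} proves (i).

For (ii), construct $W$ as in the proof of Theorem~\ref{thm:gauss}, with $F\coloneqq\{t\colon e(t)\le\varepsilon\}$. Then $\lambda=\varepsilon/8\ge C_0\smax$. The process $W$ has the law of $E(Z\mid g)$. By Jensen's inequality and \eqref{eq:U} with $s=\varepsilon$, we have $E_0U(W)\le\varepsilon$. So $H\coloneqq\{\rho U(W)>\varepsilon\}$ has probability at most $\rho\le10^{-3}$.

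Apply Lemma~\ref{lem:priors} with this $H$. Let $\theta'$ be the parameter \eqref{eq:prior}, with $\beta\coloneqq\theta_*$ on $A$ and $\beta\coloneqq\theta+\varepsilon$ elsewhere. Outside $H$, we have $\rho|W_t|\le\varepsilon+e(t)/2$ for all $t$. Consequently $\theta'\in\Theta$, and $\theta'\ge\theta_*$ on $\T\setminus A$. Lemma~\ref{lem:lecam} now applies with $y_0=\theta_*-\rho\lambda/3$ and $y_1=\theta_*-2\rho\lambda/3$.
\end{proof}

All functions in $\Theta$ have their minimum within $2\varepsilon$ of $\theta_*$. So, under the condition in (ii), a procedure that is told this neighbourhood in advance gains at most a constant factor on the bound in (i).

By \eqref{eq:width}, the interval in (i) has optimal worst case width up to a constant, for $\alpha\le1/10$. This bears on a question in \cite{troffaes}: how should a fixed budget be divided into $N$ replications with $n$ samples each? If $\theta$ is constant, the expected gap between the averaged upper and lower estimators is $E\max Z/\sqrt n$, for every $N$. When $\Gamma$ is the dominant term in \eqref{eq:width}, this exceeds the optimal width for $2nN$ samples by a factor of order $\sqrt N$. In that regime, $N$ should remain bounded.

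\subsection{Sample Means and Consistency}

We now drop the Gaussian assumption. Both remaining theorems reduce to an experiment with $m$ coins. Its parameter is $\mu\in[-1,1]^m$. We observe $n$ independent pairs $(J_i,S_i)$, where $J_i$ is uniform on $\{1,\dots,m\}$, and $S_i$ is a sign with conditional mean $\mu_{J_i}$. In the rest of the paper, $\xi$ consists of fair signs.

\begin{lemma}\label{lem:coins}
Let $(a_t)_{t\in F}$ be a finite family in $\reals^m$, and let $b\coloneqq E\max_t|\ip{a_t}{\xi}|>0$. Assume that $E\max_t|\ip{a_t}{g}|\le10b$. Then there is a non-empty $A\subseteq F$ with the following property. For every $n\ge m$, every estimator of $\min_{t\in A}\ip{a_t}{\mu}$ has worst case error at least $cb\sqrt{m/n}$ on $\{\mu\colon\|\mu\|_\infty\le\sqrt{m/n}\}$.
\end{lemma}
\begin{proof}
Put $\smax\coloneqq\max_t|a_t|$ and $h\coloneqq\frac12\sqrt{r_0m/n}$.

If $b<3C_0\smax$, take $A=\{t\}$ with $|a_t|=\smax$, and compare $\mu=0$ with $\mu=-ha_t/\smax$. The likelihood ratio has variance $(1+h^2/m)^n-1\le e^{r_0/4}-1$, and the two values to be estimated differ by $h\smax$. Lemma~\ref{lem:lecam} gives the claim.

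Otherwise, the argument for \eqref{eq:abs} gives $\lambda\coloneqq E\max_t\ip{a_t}{\xi}\ge b/3$. So Lemma~\ref{lem:priors} applies, and provides $A$ and $\prob_1$, which do not depend on $n$. Put $\mu\coloneqq-h\xi$.

Suppose first that the number of observations is Poisson with mean $2n$, and call these data $Y$. Under $\prob_0$, the counts of outcomes for different coins are independent, and they are sufficient. So two posterior draws are $r$-correlated, with $r=E_0\bigl(E_0(\xi_1\mid Y)^2\bigr)$. By Pinsker's inequality, $r$ is at most twice the mutual information between $\xi_1$ and $Y$. The first coin is tossed $2n/m$ times on average, and each toss has Kullback-Leibler divergence at most $h^2$ from a fair toss. Therefore $r\le4nh^2/m=r_0$, and the two laws of $Y$ are within total variation distance $1/20$.

The Poisson number is independent of $\xi$ and of the sequence of pairs, and it is at least $n$ with probability at least $1/2$. So the two laws of exactly $n$ observations are within distance $1/10$. Finally, $\min_{t\in A}\ip{a_t}{\mu}=-h\max_AW$. Apply Lemma~\ref{lem:lecam} with $y_0=-h\lambda/3$ and $y_1=-2h\lambda/3$.
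\end{proof}

Let $\phi\colon\X\times\T\to\reals$ be bounded, and measurable in its first argument. We observe an i.i.d.\ sample $X_1,\dots,X_n$ from an unknown distribution $P$ on $\X$. Given a known bounded penalty $\beta$ on $\T$, we wish to estimate the infimum $\theta_*$ of
\[
 \theta(t)\coloneqq\beta(t)+E\phi(X_1,t).
\]
Whatever $\beta$ is, the lower envelope of the penalised sample means has worst case error at most
\[
 \delta_n\coloneqq\sup_PE\sup_{t\in\T}\Bigl|\frac1n\sum_{i=1}^n\phi(X_i,t)-E\phi(X_1,t)\Bigr|.
\]
The functions $\phi(\cdot,t)$ form a \emph{uniform Glivenko-Cantelli class} precisely when $\delta_n\to0$ \cite{dgz}.

\begin{theorem}\label{thm:means}
For every $\phi$ as above and every $n\ge1$,
\[
 c\,\delta_n\le\sup_\beta\inf_{\tilde\theta}\sup_PE|\tilde\theta-\theta_*|\le\delta_n.
\]
In particular, there are estimators whose expected error tends to zero uniformly in $P$ and $\beta$ if and only if the class is uniform Glivenko-Cantelli.
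\end{theorem}
\begin{proof}
Only the lower bound needs proof, and we may assume that $\delta_n>0$. Write $\|\cdot\|$ for the supremum norm on $\T$. Define
\[
 B_k\coloneqq\sup E\Bigl\|\sum_{j=1}^k\xi_ju_j\Bigr\|,
\]
where the supremum is over all functions $u_j=\phi(x_j^+,\cdot)-\phi(x_j^-,\cdot)$ with $x_j^\pm\in\X$. By symmetrisation, $n\delta_n\le B_n$.

We first compare $B_n$ with its Gaussian counterpart. The sequence $B_k$ is non-decreasing. A sum of $l$ fair signs is symmetric, and has expected absolute value at least $\sqrt{l/3}$. Repeating each $u_j$ exactly $l$ times, and applying Jensen's inequality, gives $B_{lk}\ge\sqrt{l/3}\,B_k$. With $l=\lfloor n/k\rfloor$, we obtain $B_k\le\sqrt{6k/n}\,B_n$ for $k\le n$. As in the usual multiplier inequality \cite[Chapter~10]{lt}, write $g_j=\xi_j\int_0^\infty1_{|g_j|>s}\,\mathrm{d}s$, and let $N(s)$ be the number of $j\le n$ with $|g_j|>s$. For any choice of the $u_j$,
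\begin{equation}\label{eq:mult}
 E\Bigl\|\sum_{j=1}^ng_ju_j\Bigr\|\le\int_0^\infty EB_{N(s)}\,\mathrm{d}s
 \le\sqrt6\,B_n\int_0^\infty e^{-s^2/4}\,\mathrm{d}s\le5B_n.
\end{equation}

Choose points $x_j^\pm$ and a finite set $F\subseteq\T$ such that the vectors $a_t\coloneqq(u_j(t))_{j\le n}$ satisfy $E\max_{t\in F}|\ip{a_t}{\xi}|\ge B_n/2$. By \eqref{eq:mult}, Lemma~\ref{lem:coins} applies with $m=n$, and provides a set $A$. In the coin experiment, put $X_i\coloneqq x_{J_i}^{S_i}$. This is an i.i.d.\ sample, with
\[
 E\phi(X_1,t)=\bar\phi(t)+\frac{\ip{a_t}{\mu}}{2n},\qquad
 \bar\phi(t)\coloneqq\frac1{2n}\sum_{j=1}^n\bigl(\phi(x_j^+,t)+\phi(x_j^-,t)\bigr).
\]
For $\beta\coloneqq-\bar\phi+2(\sup|\phi|)1_{\T\setminus A}$, we get $\theta_*=\frac1{2n}\min_{t\in A}\ip{a_t}{\mu}$. So every estimator has worst case error at least $cB_n/n\ge c\delta_n$.
\end{proof}

Note that $c$ does not depend on the bound for $\phi$.

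\section{Importance Sampling}\label{sec:is}

So far, we could add an arbitrary penalty to $\theta$. For a lower prevision, $\theta$ must be the expectation of a gamble as a function of the parameter. We show that this restriction makes no difference asymptotically, provided that the credal set has enough faces.

\subsection{Imprecise Importance Sampling Estimates}

Let $\X$ be a Borel subset of a Euclidean space, and let $q$ be a strictly positive density on $\X$, with distribution $Q$. Now let $\T$ be a compact metric space, and let $p_t$, $t\in\T$, be densities that depend continuously on $t$ in $L^1$. We assume that each weight function $w_t\coloneqq p_t/q$ is square integrable under $Q$.

By a \emph{gamble}, we mean a measurable $f\colon\X\to[-1,1]$. Put
\[
 P_t(f)\coloneqq\int f(x)p_t(x)\,\mathrm{d}x,\qquad\lpr(f)\coloneqq\min_{t\in\T}P_t(f).
\]
We draw $X_1,\dots,X_n$ independently from $q$, and observe the pairs $(X_i,f(X_i))$. An estimator may use these, and all the densities, in any way. Define
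\[
 R_n\coloneqq\inf_{\tilde\theta}\sup_fE|\tilde\theta-\lpr(f)|.
\]
The standard and self-normalised lower envelope estimators are
\[
 \inf_{t\in\T}\frac1n\sum_{i=1}^nw_t(X_i)f(X_i)\qquad\text{and}\qquad
 \inf_{t\in\T}\frac{\sum_{i=1}^nw_t(X_i)f(X_i)}{\sum_{i=1}^nw_t(X_i)},
\]
where $0/0\coloneqq0$. Let $G$ be the centred Gaussian process with covariance $\int p_sp_t/q$, and put
\[
 \Gamma_q\coloneqq\sup_{F\subseteq\T\text{ finite}}E\max_{t\in F}|G(t)|.
\]
This is the counterpart of $\Gamma$ for the metric $d(s,t)^2=\int(p_s-p_t)^2/q$. It depends only on the densities.

\begin{definition}
The family $(p_t)$ \emph{exposes finite sets} if, for every non-empty finite $A\subseteq\T$, there is a gamble $f_A$ such that $A$ is the set of minimisers of $t\mapsto P_t(f_A)$. It has \emph{regular weights} if $w_t(x)$ is continuous in $t$ for all $x$, and the random function $t\mapsto\xi_1w_t(X_1)$, with $\xi_1$ an independent fair sign, satisfies the central limit theorem in $C(\T)$.
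\end{definition}

Every finite family of linearly independent densities, with square integrable weights, has both properties. Indeed, $f\mapsto(P_t(f))_{t\in\T}$ then maps the bounded measurable functions onto $\reals^\T$.

\begin{theorem}\label{thm:is}
\begin{enumerate}[label=(\roman*)]
\item If the family exposes finite sets, then
\[
 \liminf_{n\to\infty}\sqrt n\,R_n\ge c\,\Gamma_q.
\]
For any family with $\Gamma_q<\infty$, the same bound holds when the minimum defining $\lpr$ is restricted to a suitable finite subset of $\T$.
\item If the weights are regular, then the standard and self-normalised lower envelope estimators both satisfy
\[
 \limsup_{n\to\infty}\sqrt n\,\sup_fE|\estlow-\lpr(f)|\le4\Gamma_q.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We start with (i). Fix a finite $F\subseteq\T$. Up to null sets, $(\X,Q)$ is isomorphic to the unit interval. Let $I_1,\dots,I_m$ correspond to its partition into $m$ equal intervals, with $m$ a power of two. Put $a_t\coloneqq(\sqrt m\,P_t(I_j))_{j\le m}$. As $m\to\infty$, martingale convergence gives $\ip{a_s}{a_t}\to\int p_sp_t/q$. Moreover,
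\[
 \max_ja_{t,j}^2\le\max_j\int_{I_j}w_t^2\,\mathrm{d}Q\to0.
\]
By Lindeberg's theorem and the boundedness of second moments, both $b\coloneqq E\max_{t\in F}|\ip{a_t}{\xi}|$ and $E\max_{t\in F}|\ip{a_t}{g}|$ converge to $E\max_F|G|$. Fix $m$ so that $b\ge\frac12E\max_F|G|$ and Lemma~\ref{lem:coins} applies. Let $A$ be the set that it provides.

Let $n\ge m$ and $\|\mu\|_\infty\le\sqrt{m/n}$. Identify $\mu$ with the function that equals $\mu_j$ on $I_j$, so that $P_t(\mu)=\ip{a_t}{\mu}/\sqrt m$. We claim that, uniformly in $\mu$,
\begin{equation}\label{eq:expand}
 \lpr(f_A+\mu)=\lpr(f_A)+\frac1{\sqrt m}\min_{t\in A}\ip{a_t}{\mu}+o(n^{-1/2}).
\end{equation}
The upper bound follows by restricting the minimum to $A$. For the lower bound, fix $\delta>0$. The set of $t$ with $\min_{s\in A}\|p_t-p_s\|_1\ge\delta$ is compact and disjoint from $A$. On this set, $P_t(f_A)-\lpr(f_A)$ is bounded away from zero, so for large $n$ it contains no minimiser of $P_t(f_A+\mu)$. For all other $t$, we have $P_t(\mu)\ge\min_{s\in A}P_s(\mu)-\delta\sqrt{m/n}$. This proves \eqref{eq:expand}.

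Take an estimator with worst case error $R$. We may assume that its values are in $[-1,1]$. We use it in the coin experiment, as follows. Draw $X_i$ from $Q$ conditioned on $I_{J_i}$, and give the estimator the pairs
\begin{equation}\label{eq:fake}
 \bigl(X_i,\ (f_A(X_i)+S_i)/2\bigr).
\end{equation}
To see how it performs, divide each $I_j$ into $L$ parts of equal $Q$-probability. Let $\zeta$ be constant on each part, with values that are independent signs of mean $\mu_j$ on the parts of $I_j$. Then $f\coloneqq(f_A+\zeta)/2$ is a random gamble. Two sample points fall in the same part with probability at most $n^2/(mL)$. So the law of the data $(X_i,f(X_i))_{i\le n}$ converges in total variation to the law of \eqref{eq:fake}, as $L\to\infty$.

For each $t$, the variable $P_t(\zeta)$ has mean $P_t(\mu)$, and variance at most $(mL)^{-1}\int p_t^2/q$. Since the family is compact in $L^1$, it follows that $E\sup_t|P_t(\zeta)-P_t(\mu)|\to0$. Letting $L\to\infty$, we conclude that, from the data \eqref{eq:fake}, the estimator recovers $\lpr(f_A+\mu)/2$ with expected error at most $R$. By \eqref{eq:expand} and Lemma~\ref{lem:coins},
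\[
 2R_n+o(n^{-1/2})\ge cb/\sqrt n.
\]
As $F$ was arbitrary, this proves the first claim of (i). For the second, choose $F$ with $E\max_F|G|\ge\Gamma_q/2$, restrict the minimum to $A$, and use $f_A=0$.

For (ii), symmetrisation and the contraction principle \cite[Chapters~4 and~6]{lt} give, for every gamble $f$,
\begin{equation}\label{eq:upper}
 E\sup_t\Bigl|\frac1n\sum_{i=1}^nw_t(X_i)f(X_i)-P_t(f)\Bigr|
 \le2E\sup_t\Bigl|\frac1n\sum_{i=1}^n\xi_iw_t(X_i)\Bigr|.
\end{equation}
In a separable Banach space, the central limit theorem implies convergence of the expected norms \cite[Section~10.1]{lt}. So the right hand side is $(2\Gamma_q+o(1))/\sqrt n$. For each $t$, the self-normalised estimate lies in $[-1,1]$, and hence differs from the standard estimate by at most $|\frac1n\sum_iw_t(X_i)-1|$. Applying \eqref{eq:upper} once more, with $f=1$, completes the proof.
\end{proof}

With positive weights, the self-normalised lower envelope is a coherent lower prevision \cite{troffaes}. Under both conditions of the theorem, this coherent estimator is therefore asymptotically minimax up to a constant, among all estimators based on the same data.

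\subsection{Example}

Consider the imprecise Dirichlet model. Here $p_t$ is the Dirichlet density with parameters $st_1,\dots,st_k$, where $s>0$ is fixed, and $\T$ is a compact subset of the open simplex.

This family exposes finite sets. The expectation of $\prod_jx_j^{l_j}$ is a positive multiple of
\[
 \prod_{j=1}^kst_j(st_j+1)\cdots(st_j+l_j-1),
\]
and these products span all polynomials in $t$. In particular, $\prod_{a\in A}|t-a|^2$ is the expectation of a polynomial in $x$, which we can scale to obtain a gamble.

Let $q$ be the Dirichlet density with parameters $\alpha_j$, and put $\underline t_j\coloneqq\min_{t\in\T}t_j$. Assume that $\alpha_j<2s\underline t_j$ for all $j$. On the convex hull of $\T$, the weights and their gradients in $t$ are bounded by a multiple of
\[
 \Bigl(1+\sum_{j=1}^k|\log x_j|\Bigr)\prod_{j=1}^kx_j^{s\underline t_j-\alpha_j},
\]
which is square integrable under $Q$. A centred random function on a compact subset of $\reals^k$, with square integrable values and a square integrable Lipschitz constant, satisfies the central limit theorem \cite{jain}. So the weights are regular, and both parts of Theorem~\ref{thm:is} apply. The constants do not depend on $k$, $s$, $\T$ or $q$.

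The first numerical example in \cite{troffaes} has $s=2$, $\underline t_j=0.1$ and $\alpha_j=0.4$, which is exactly on the boundary of our condition. There, $\int p_t^2/q$ is finite if all $t_j>0.1$, and tends to infinity as some $t_j$ decreases to $0.1$. The proof of Theorem~\ref{thm:is}(i) needs square integrability only on $F$ and on a dense subset of $\T$, so it shows that $\sqrt n\,R_n\to\infty$. With that sampling density, no estimator attains the rate $n^{-1/2}$ uniformly over gambles.

\subsection{Open Questions}

We have not tried to optimise the constant in Theorem~\ref{thm:gauss}. For $n=1$, the bias of $\estlow$ lies between $-E\sup Z$ and $0$, so adding $\frac12E\sup Z$ gives worst case error at most $\frac12E\sup Z+\smax$. As $\Gamma/\smax\to\infty$, how small can the ratio of the minimax error to $\Gamma$ be?

Theorem~\ref{thm:is} concerns a fixed sampling density, and so does not cover the iterated method of \cite{troffaes}. Adaptive sampling is known to save a logarithmic factor when selecting the best of finitely many independent alternatives \cite{evendar}. Which functional takes the place of $\Gamma_q$, up to constants, for adaptive methods?

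Finally, Theorem~\ref{thm:means} takes the worst case over all distributions. For which known, non-Gaussian, error distributions does \eqref{eq:main} remain true?

\section{Conclusion}\label{sec:conclusion}

Under Gaussian errors, Talagrand's functional measures the difficulty of estimating the minimum of an unrestricted bounded function. In the worst case, that one number is as hard to estimate as the whole function, up to a universal constant. The same thinning argument gave corresponding results for penalised sample means, and for importance sampling from a fixed density.

Bias corrections can still improve constants, and they can do more when there is further information about the function. Without such information, a substantial gain in worst case accuracy has to come from the design of the simulation: from more strongly correlated errors, or from a better sampling density. For importance sampling, under the conditions of Theorem~\ref{thm:is}, the quantity to make small is $\Gamma_q$, and it can be assessed before any gamble is evaluated.

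\end{document}
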